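\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\err}{dis}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\tr}{tr}

\title{Differentially Private Correlation Clustering by Greedy Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Eliáš, and Kulkarni showed that correlation clustering can be approximated
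privately and efficiently with additive error $O(n^{1.75}/\epsilon)$.
We give a short proof of their theorem.
We add Laplace noise to the edge weights and round each weight up or down,
in one greedy pass.
The analysis is a single potential argument based on the Golden--Thompson inequality.
It covers complete graphs and arbitrary weighted graphs together, and gives
pure differential privacy and additive error $\tilde{O}(n^{1.5}/\epsilon)$ for both.
\end{abstract}

\section{Introduction}

Correlation clustering, introduced by \citet{BBC04}, is the task of grouping $n$ objects
according to pairwise evidence.
The objects are the vertices of a graph. A positive edge asks for its endpoints to be
placed together, and a negative edge asks for them to be separated.
In the Minimum Disagreement (MinDis) problem, we look for a partition of the vertices,
into any number of clusters, which violates as little edge weight as possible.
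The two standard settings are unweighted complete graphs and general weighted graphs.

The edges often come from personal data. This led \citet{BEK21} to study MinDis
under edge-level differential privacy, where some additive error is unavoidable.
Their main theorem (Theorem~2 in their paper) provides two polynomial-time algorithms
with additive error $O(n^{1.75}/\epsilon)$:
an $\epsilon$-DP algorithm with ratio $2.06$ on unweighted complete graphs, and an
$(\epsilon,\delta)$-DP algorithm with ratio $O(\log n)$ on general graphs.
In this work, we give a simpler proof of that theorem.

\subsection{Our results and techniques}

We prove the theorem in the following stronger form. Here $\err(\C,G)$ is the MinDis cost
of a clustering $\C$ on the input graph $G$, and $\C^*$ is an optimal clustering of $G$.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$, there is a polynomial-time $\epsilon$-DP algorithm
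for unweighted complete graphs whose output $\C$ satisfies
\[ \err(\C,G)\le 2.06\,\err(\C^*,G)+O\big(\epsilon^{-1}n^{1.5}\log^{1.5}n\big), \]
and a polynomial-time $\epsilon$-DP algorithm for general graphs with arbitrary weights
whose output satisfies
\[ \err(\C,G)\le O(\log n)\,\err(\C^*,G)+O\big(\epsilon^{-1}n^{1.5}\log^{2.5}n\big). \]
The bounds hold with high probability and in expectation.
In particular, both additive errors are $O(n^{1.75}/\epsilon)$.
\end{theorem}

Like \citet{BEK21}, we release a private synthetic graph and cluster it with a
non-private algorithm.
The difficulty is in the release. Laplace noise makes the weights private, but
the non-private algorithms need weights in $\{0,1\}$ or in $[0,\infty)$.
Moving each noisy weight to the nearest legal value creates a bias.
On the all-negative complete graph with constant $\epsilon$, it makes a constant fraction
of the edges positive, and the cost of $\C^*$ rises from $0$ to $\Omega(n^2)$.

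\citet{BEK21} overcome this with two separate mechanisms.
For complete graphs, they follow \citet{GRU12}: they solve an exponentially large LP,
using the cut norm approximation of \citet{AN06} for separation, and round the solution
randomly. For weighted graphs, they invoke the private mirror descent of \citet{EKKL20}.
Their error bound grows with the number of clusters, so they also merge small clusters.
\citet{Liu22} showed that the merging is unnecessary and obtained error $\tilde{O}(n^{1.5})$.
This is the simplest earlier proof we know, and it still takes the release mechanisms
as given.
Nearly linear error is possible on complete graphs with $(\epsilon,\delta)$-DP and
considerably longer arguments: \citet{CFL22} achieve it with a large constant ratio, and
\citet{EKK26} with ratio $1.387$.
Our contribution is therefore the proof, and not the exponent $1.5$.

Our idea is the following.
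With high probability, every true weight lies in a short window around its noisy value.
The smallest legal weight in the window is then at most the true one, and the largest
is at least the true one.
Thus, \emph{we can choose the sign of our error on an edge without knowing its weight}.
We choose the signs to oppose the error accumulated so far, as measured by the potential
$\tr\cosh$.
The usual proof of matrix concentration \citep{AW02} needs only that the linear term of
this potential be non-positive in expectation, so it applies to our errors just as it does to
independent noise.
We get a legal graph which is close to the input in spectral norm, and this preserves
the cost of all clusterings, however many clusters they have.

Steering by this potential is the hyperbolic cosine method of \citet{Spencer77},
extended to matrices by \citet{WX08} and \citet{Zouzias12}.
Making a move which is safe for every value of an unknown outcome is the idea behind
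approachability \citep{Blackwell56} and defensive forecasting \citep{VTS05}.
The closest release mechanism we know is that of \citet{UUA21}, also used by \citet{FLP26},
which projects a noisy Laplacian onto the legal ones in spectral norm.
A proof along those lines needs a bound on the norm of the noise, a semidefinite program,
and a further rounding step to get an unweighted graph.
In ours, the argument which bounds the noise does all three jobs.

\section{Preliminaries}

Let $V=\{1,\dotsc,n\}$ with $n\ge2$.
A \emph{weight matrix} is a real symmetric $n\times n$ matrix with zero diagonal,
and we index its entries by pairs $e\in\binom V2$.
We write $\|\cdot\|$ for the spectral norm and $\one_U$ for the indicator vector of $U\subseteq V$.
For matrices, $\exp$, $\cosh$, and $\sinh$ are defined by their power series.

\subsection{Correlation clustering}

\begin{definition}
A graph $G=(A^+,A^-)$ consists of two non-negative weight matrices, holding the weights
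of its positive and negative edges.
For a partition $\C$ of $V$, the \emph{disagreement} $\err(\C,G)$ is the sum of $A^+_e$
over the pairs separated by $\C$ and of $A^-_e$ over the remaining pairs.
We call $G$ \emph{simple} if $A^+_eA^-_e=0$ for all $e$, and \emph{unweighted complete} if
$\{A^+_e,A^-_e\}=\{0,1\}$ for all $e$. Input graphs are always simple.
\end{definition}

We use the same two non-private algorithms as \citet{BEK21}.

\begin{proposition}[\citet{CMSY15}]\label{prop:complete}
On unweighted complete graphs, a $2.06$-approximate solution to MinDis can be found in
polynomial time.
\end{proposition}

\begin{proposition}[\citet{DEFI06}]\label{prop:general}
On simple weighted graphs, an $O(\log n)$-approximate solution to MinDis can be found in
polynomial time.
\end{proposition}

\subsection{Differential privacy}

\begin{definition}
Input graphs $G=(A^+,A^-)$ and $\hat G=(\hat A^+,\hat A^-)$ are \emph{neighboring} if
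\[ \sum_e \big|(A^+_e-A^-_e)-(\hat A^+_e-\hat A^-_e)\big|\le 2. \]
An algorithm $\ALG$ is \emph{$(\epsilon,\delta)$-DP} if
$\Pr[\ALG(G)\in T]\le \exp(\epsilon)\Pr[\ALG(\hat G)\in T]+\delta$
for all neighboring $G,\hat G$ and all measurable $T$.
It is \emph{$\epsilon$-DP} if this holds with $\delta=0$.
\end{definition}

As both graphs are simple, the term for $e$ in this sum equals
$|A^+_e-\hat A^+_e|+|A^-_e-\hat A^-_e|$.
So the list of all weights $A^+_e,A^-_e$ has $\ell_1$-sensitivity at most $2$, and the Laplace
mechanism takes the following form.

\begin{proposition}[\citet{DMNS06}]\label{prop:laplace}
Add independent $\Lap(2/\epsilon)$ noise to each of the weights $A^+_e$ and $A^-_e$.
Any algorithm which sees $G$ only through these noisy weights is $\epsilon$-DP.
\end{proposition}

\section{Synthetic graph release by greedy rounding}\label{sec:release}

We describe one mechanism for both kinds of graphs.
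Let $S$ be the set of legal weights, either $\{0,1\}$ or $[0,\infty)$.
Given a failure probability $\beta\in(0,1)$, we set
\[
\lambda=\ln\frac{10n^2}{\beta},\qquad
L=\frac{2\lambda}{\epsilon},\qquad
\theta=\frac1L\sqrt{\frac{2\lambda}{n}},\qquad
r=L\sqrt{2n\lambda}.
\]
For $t=1,\dotsc,n$, let $M_t$ be the set of pairs $\{u,v\}$ with $u+v\equiv t\pmod n$.
These sets are matchings, and they partition $\binom V2$.
Algorithm~\ref{alg:release} rounds the noisy weights one matching at a time, and
records the changes it makes in a weight matrix $D$.

\begin{algorithm}[ht]
\caption{Release by greedy rounding}\label{alg:release}
\begin{algorithmic}
\STATE Input: weight matrix $A$ with all $A_e\in S$
\STATE $Y_e=A_e+Z_e$ for all $e$, where $Z_e\sim\Lap(2/\epsilon)$ independently
\STATE $I_e=S\cap[Y_e-L,\,Y_e+L]$ for all $e$
\STATE If some $I_e$ is empty, release $B$ with each $B_e$ a point of $S$ nearest to $Y_e$, and stop
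\STATE $D=0$
\FOR{$t=1,\dotsc,n$}
  \STATE $P=\sinh(\theta D)$
  \FORALL{$e\in M_t$}
    \STATE $B_e=\min I_e$ if $P_e>0$, and $B_e=\max I_e$ otherwise
    \STATE $D_e=B_e-Y_e$
  \ENDFOR
\ENDFOR
\STATE Release $B$
\end{algorithmic}
\end{algorithm}

The analysis needs one classical inequality.

\begin{proposition}[\citet{Golden65,Thompson65}]\label{prop:GT}
For real symmetric matrices $Q$ and $R$, we have $\tr\exp(Q+R)\le\tr\big(\exp(Q)\exp(R)\big)$.
\end{proposition}

The next lemma is the argument of \citet{AW02}, with independence replaced by the weaker
condition~\eqref{eq:drift}.

\begin{lemma}\label{lem:potential}
Let $X_1,\dotsc,X_n$ be random symmetric $n\times n$ matrices with $\|X_t\|\le L$.
Put $D_0=0$ and $D_t=D_{t-1}+X_t$. If
\begin{equation}\label{eq:drift}
\E\tr\big(\sinh(\theta D_{t-1})X_t\big)\le0\qquad\text{for } t=1,\dotsc,n,
\end{equation}
then $\Pr[\|D_n\|\ge r]\le 2n\exp(-\lambda)$.
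\end{lemma}
\begin{proof}
Write $c=\cosh(\theta L)$ and $s=\sinh(\theta L)/L$.
By convexity, $\exp(\theta x)\le c+sx$ for $|x|\le L$, so
$\exp(\theta X_t)\preceq c\,\mathrm{Id}+sX_t$.
Since $\exp(\theta D_{t-1})$ is positive definite, Proposition~\ref{prop:GT} gives
\[ \tr\exp(\theta D_t)\le c\tr\exp(\theta D_{t-1})+s\tr\big(\exp(\theta D_{t-1})X_t\big). \]
The same holds with $D_t$, $D_{t-1}$, and $X_t$ negated.
Averaging the two inequalities, we find that $\Phi_t=\tr\cosh(\theta D_t)$ satisfies
\begin{equation}\label{eq:step}
\Phi_t\le c\,\Phi_{t-1}+s\tr\big(\sinh(\theta D_{t-1})X_t\big).
\end{equation}
As $\Phi_0=n$, condition~\eqref{eq:drift} implies
$\E\Phi_n\le nc^n\le n\exp(n\theta^2L^2/2)=n\exp(\lambda)$.
If $\|D_n\|\ge r$, then $\Phi_n\ge\frac12\exp(\theta r)=\frac12\exp(2\lambda)$.
The lemma follows by Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:release}
Algorithm~\ref{alg:release} outputs a weight matrix $B$ with all $B_e\in S$.
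With probability at least $1-\beta/2$, we have $\|B-A\|\le2r$.
\end{theorem}
\begin{proof}
The first claim holds by construction.
For the second, note that $\Pr[|Z_e|>L]=\exp(-\lambda)$, and condition on the event that
$|Z_e|\le L$ for all $e$.
The $Z_e$ remain independent and symmetric, so they still have mean zero.
Moreover, $A_e\in I_e$ for all $e$, and the algorithm reaches its main loop.

Let $X_t$ be the weight matrix equal to $B-Y$ on $M_t$ and to zero elsewhere.
It is supported on a matching and its entries lie in $[-L,L]$, so $\|X_t\|\le L$.
Round $t$ uses $P=\sinh(\theta D_{t-1})$.
Since $\min I_e\le A_e\le\max I_e$, the choice of $B_e$ ensures that
$P_eB_e\le P_eA_e$ for each $e\in M_t$. Therefore,
\[
\tr(PX_t)=2\sum_{e\in M_t}P_e(B_e-Y_e)\le2\sum_{e\in M_t}P_e(A_e-Y_e)=-2\sum_{e\in M_t}P_eZ_e.
\]
The right-hand side has mean zero, because $P$ depends only on the noise on
$M_1,\dotsc,M_{t-1}$.
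Hence \eqref{eq:drift} holds, and Lemma~\ref{lem:potential} applies with $D_n=B-Y$.

The lemma also applies with $D_n=Z$: the restrictions of $Z$ to the matchings are
independent and have mean zero, so they satisfy \eqref{eq:drift} with equality.
Thus $\|B-A\|\le\|B-Y\|+\|Z\|\le2r$, except with total probability at most
$\big(\binom n2+4n\big)\exp(-\lambda)\le\beta/4$.
\end{proof}

\paragraph{Running time.}
The only non-trivial operation is computing $P$, and it is enough to do so within $1/n$
in each entry.
Indeed, the proof above gives $\E\tr(\tilde PX_t)\le0$ for the approximation $\tilde P$ in use.
Since $X_t$ has at most $n$ non-zero entries, the left-hand side of \eqref{eq:drift} is then
at most $L$.
Now \eqref{eq:step} gives $\E\Phi_t\le c\,(\E\Phi_{t-1}+1)$, and so $\E\Phi_n\le2nc^n$.
This at most doubles the failure bound $\beta/4$, which the statement allows.
As $\|\theta D\|\le\theta nL=\sqrt{2n\lambda}$ throughout, $O(\sqrt{n\lambda})$ terms of the
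power series suffice, and the algorithm runs in polynomial time.

\section{Private algorithms for correlation clustering}\label{sec:alg}

It remains to cluster the released graph.
The following is the transfer argument of \citet{BEK21}, with the spectral norm in place of
the cut distance.

\begin{observation}\label{obs:transfer}
Let $G=(A^+,A^-)$ and $H=(B^+,B^-)$ be graphs, and let
$\rho=\max\{\|B^+-A^+\|,\|B^--A^-\|\}$.
If $\err(\C,H)\le\alpha\err(\C^*,H)$ for some $\alpha\ge1$, then
\[ \err(\C,G)\le\alpha\err(\C^*,G)+\tfrac32(\alpha+1)\,n\rho. \]
\end{observation}
\begin{proof}
For any clustering $\C'$, we have
\[
2\err(\C',G)=\one_V^\top A^+\one_V-\sum_{C\in\C'}\one_C^\top A^+\one_C
+\sum_{C\in\C'}\one_C^\top A^-\one_C .
\]
Replacing $A^\pm$ by $B^\pm$ changes $\one_U^\top A^\pm\one_U$ by at most $\rho|U|$.
The cluster sizes add up to $n$, so $|\err(\C',G)-\err(\C',H)|\le\frac32n\rho$.
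Apply this to $\C'=\C$ and to $\C'=\C^*$.
\end{proof}

For $\rho\le2r$, the additive term is at most $9(\alpha+1)(n\lambda)^{1.5}/\epsilon$.
We take $\beta=n^{-a}$ for any constant $a\ge1$, so that $\lambda=O(\log n)$.

\subsection{MinDis on unweighted complete graphs}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first part]
Run Algorithm~\ref{alg:release} on $A^+$ with $S=\{0,1\}$ to get $B^+$, and put
$B^-_e=1-B^+_e$.
Then $H=(B^+,B^-)$ is an unweighted complete graph, and we output the clustering of $H$ given
by Proposition~\ref{prop:complete}.
This is $\epsilon$-DP by Proposition~\ref{prop:laplace}.
Since $B^--A^-=-(B^+-A^+)$, Theorem~\ref{thm:release} gives $\rho\le2r$ with probability at
least $1-\beta$. Now apply Observation~\ref{obs:transfer} with $\alpha=2.06$.
\end{proof}

\subsection{MinDis on weighted and incomplete graphs}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second part]
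Run Algorithm~\ref{alg:release} with $S=[0,\infty)$ on $A^+$ and on $A^-$ to get
$H=(B^+,B^-)$.
By Theorem~\ref{thm:release}, $\rho\le2r$ with probability at least $1-\beta$.
Subtract $\min\{B^+_e,B^-_e\}$ from both weights of each pair $e$.
This yields a simple graph, and we output its clustering $\C$ given by
Proposition~\ref{prop:general}, with ratio $\alpha=O(\log n)$.
This is $\epsilon$-DP by Proposition~\ref{prop:laplace}.

The subtraction lowers the cost of every clustering by the same amount
$\kappa=\sum_e\min\{B^+_e,B^-_e\}\ge0$. Hence
\[ \err(\C,H)\le\kappa+\alpha\big(\err(\C^*,H)-\kappa\big)\le\alpha\err(\C^*,H), \]
and Observation~\ref{obs:transfer} applies.
\end{proof}

\paragraph{Expected error.}
Observation~\ref{obs:transfer} holds for every outcome of the noise, so for the bounds in
expectation it suffices to show that $\E\|B-A\|=O(r)$.
Algorithm~\ref{alg:release} always has $|B_e-A_e|\le L+2|Z_e|$, even when it stops early.
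Bounding the spectral norm by the Frobenius norm, we get $\E\|B-A\|^2=O(n^2L^2)$.
By Cauchy--Schwarz, the failure event of Theorem~\ref{thm:release} contributes
$O(\sqrt\beta\,nL)$ to $\E\|B-A\|$. This is $O(r)$, since $\beta\le1/n$.

\paragraph{Dependence on $\epsilon$.}
In the body of their paper, \citet{BEK21} state the error for weighted graphs as
$O(Wn^{1.75}\epsilon^{-1/2}\log^2(n/\delta))$, where $W$ is the largest weight.
Theorem~\ref{thm:main} implies this form too.
No clustering costs more than $Wn^2$, and a minimum of two numbers is at most their geometric
mean, so our additive error is at most
\[
\min\big\{Wn^2,\;O(\epsilon^{-1}n^{1.5}\log^{2.5}n)\big\}
=O\big(\sqrt W\,n^{1.75}\epsilon^{-1/2}\log^{1.25}n\big).
\]
This is within their bound for $W\ge1$. Such a normalization is implicit in their statement:
for $W=n^{-2}$, the all-positive and all-negative graphs are neighboring, which forces
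error $\Omega(Wn^2)$ when $\epsilon,\delta\le1/2$.

\begin{thebibliography}{99}\small

\bibitem[Ahlswede and Winter(2002)]{AW02}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Transactions on Information Theory}, 48(3), 2002.

\bibitem[Alon and Naor(2006)]{AN06}
N.~Alon and A.~Naor.
Approximating the cut-norm via Grothendieck's inequality.
\emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[Bansal et~al.(2004)]{BBC04}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
\emph{Machine Learning}, 56, 2004.

\bibitem[Blackwell(1956)]{Blackwell56}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6(1), 1956.

\bibitem[Bun et~al.(2021)]{BEK21}
M.~Bun, M.~Eliáš, and J.~Kulkarni.
Differentially private correlation clustering.
In \emph{ICML}, 2021. arXiv:2102.08885.

\bibitem[Chawla et~al.(2015)]{CMSY15}
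S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev.
Near optimal LP rounding algorithm for correlation clustering on complete and complete
$k$-partite graphs.
In \emph{STOC}, 2015.

\bibitem[Cohen-Addad et~al.(2022)]{CFL22}
V.~Cohen-Addad, C.~Fan, S.~Lattanzi, S.~Mitrović, A.~Norouzi-Fard, N.~Parotsidis, and
J.~Tarnawski.
Near-optimal correlation clustering with privacy.
In \emph{NeurIPS}, 2022. arXiv:2203.01440.

\bibitem[Demaine et~al.(2006)]{DEFI06}
E.~D. Demaine, D.~Emanuel, A.~Fiat, and N.~Immorlica.
Correlation clustering in general weighted graphs.
\emph{Theoretical Computer Science}, 361, 2006.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[Eliáš et~al.(2020)]{EKKL20}
M.~Eliáš, M.~Kapralov, J.~Kulkarni, and Y.~T. Lee.
Differentially private release of synthetic graphs.
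In \emph{SODA}, 2020.

\bibitem[Eliáš et~al.(2026)]{EKK26}
M.~Eliáš, G.~Kamath, J.~Kulkarni, G.~Z. Li, J.~Liu, S.~Mahabadi, P.~Peng, J.~Tarnawski,
H.~Xu, and Z.~Zou.
Polynomial-time differentially private synthetic graph release with nearly-linear additive
error. arXiv:2611.06670, 2026.

\bibitem[Fan et~al.(2026)]{FLP26}
C.~Fan, J.~Liu, P.~Peng, H.~Xu, and Z.~Zou.
Private approximation of graph spectra and cuts via spectral amplifiers.
arXiv:2607.18846, 2026.

\bibitem[Golden(1965)]{Golden65}
S.~Golden.
Lower bounds for the Helmholtz function.
\emph{Physical Review}, 137(4B), 1965.

\bibitem[Gupta et~al.(2012)]{GRU12}
A.~Gupta, A.~Roth, and J.~Ullman.
Iterative constructions and private data release.
In \emph{TCC}, 2012. arXiv:1107.3731.

\bibitem[Liu(2022)]{Liu22}
D.~Liu.
Better private algorithms for correlation clustering.
In \emph{COLT}, 2022. arXiv:2202.10747.

\bibitem[Spencer(1977)]{Spencer77}
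J.~Spencer.
Balancing games.
\emph{Journal of Combinatorial Theory, Series B}, 23(1), 1977.

\bibitem[Thompson(1965)]{Thompson65}
C.~J. Thompson.
Inequality with applications in statistical mechanics.
\emph{Journal of Mathematical Physics}, 6(11), 1965.

\bibitem[Upadhyay et~al.(2021)]{UUA21}
J.~Upadhyay, S.~Upadhyay, and R.~Arora.
Differentially private analysis on graph streams.
In \emph{AISTATS}, 2021.

\bibitem[Vovk et~al.(2005)]{VTS05}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting.
In \emph{AISTATS}, 2005.

\bibitem[Wigderson and Xiao(2008)]{WX08}
A.~Wigderson and D.~Xiao.
Derandomizing the Ahlswede--Winter matrix-valued Chernoff bound using pessimistic
estimators, and applications.
\emph{Theory of Computing}, 4, 2008.

\bibitem[Zouzias(2012)]{Zouzias12}
A.~Zouzias.
A matrix hyperbolic cosine algorithm and applications.
In \emph{ICALP}, 2012. arXiv:1103.2793.

\end{thebibliography}

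\end{document}
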